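\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\scal}[2]{\langle #1 \mid #2 \rangle}

\title{Higher Stakes Imply Separable Utility:\\
Regular Decision-Makers\\ with Diffuse Background Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker (DM)~M values all information more than a DM~L exactly when
the problem of~M is that of~L plus a parallel problem, with additive utility.
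Between nontrivial finite problems, this almost never happens. We determine
when it happens once both DMs can count on a common background signal, which
rules out no state and is conditionally independent of the information being
valued. States are finite in number and DMs are regular: this covers finite
problems without payoff ties, and problems whose optimal act is unique and
H\"older continuous in the belief. To each pair of states we attach an explicit
function on~$[0,1]$, the stakes of the DM. Unless the two DMs have identical
nonzero stakes on some pair, a suitable background exists if and only if M has
strictly higher stakes than~L on every pair where those of~L are nonzero. Any
large enough sample from one fixed source is then suitable. For all regular DMs,
the smallest ratio of stakes is the supremum of the lower bounds that a
background can place on the ratio of the values of information. Given large
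samples from that source, steeper incentives raise the value of all information,
whereas hedging options cannot raise it by more than a factor tending to one.
\end{abstract}

\section{Introduction}

Two growers must each decide, at dusk, whether to protect an orchard against
frost. Decision-maker (DM)~L loses~$1$ whichever mistake she makes. DM~M
loses~$2$ if he protects for nothing, and~$3$ if he is caught unprotected. One
expects a weather forecast to be worth more to~M than to~L. It need not be. When
frost has probability one half, L is undecided and the faintest hint is useful
to her, whereas M protects his orchard whatever a faint hint says. In what
sense, then, do higher stakes make information more valuable?

The existing theory is discouraging. The value of information (VoI) is higher
for~M than for~L, at all priors and for all signals, if and only if the
difference of their value functions is convex \cite{JO84,Whi26}. De~Lara
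\cite{DL25,DL26} has shown that this amounts to separable utility: M faces the
problem of~L together with a parallel problem, and adds the two utilities. This
requirement is so rigid that almost no pair of nontrivial finite problems meets
it, however large the losses of~M.

In that theory, the signal being valued is the only one the DM will ever see.
But our growers will also look at the sky before they decide. We therefore give
both DMs the same \emph{background} signal. It is observed before acting, it
never rules out a state, and it is conditionally independent of the signal being
valued. Values are computed ex ante, before either signal is realized. We ask
for which pairs of DMs some background makes M value all further information
more than~L.

We answer for any finite number of states and for \emph{regular} DMs, a class
which contains finite problems without payoff ties, as well as smooth problems.
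Project a finite problem on two states~$i,j$, and walk along its efficient
frontier. Each edge gains some~$\alpha$ in state~$i$ and loses some~$\beta$ in
state~$j$. The \emph{stakes} of the DM on this pair are
\[
\ell^{ij}(s)=\sum_{\text{edges}}\alpha^{s}\beta^{1-s},\qquad s\in[0,1].
\]
Leave aside the nongeneric case where M and~L have identical nonzero stakes on
some pair. Then a suitable background exists if and only if the stakes of~M are
strictly above those of~L wherever the latter are nonzero
(Theorem~\ref{th:main}). A single source of information, sampled often enough,
serves for all such DMs. Once informed by it, M is \emph{exactly} the informed~L
plus a parallel problem, although the original problems may have nothing in
common. In all cases, the smallest ratio of stakes is the best lower bound on
the ratio of VoIs that backgrounds can approach (Theorem~\ref{th:ratio}).

For the growers, the stakes are~$1$ and~$2^s3^{1-s}$. Given enough background
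from our source, any forecast, at any prior, is worth to~M between $1.99$ and
$3.01$ times what it is worth to~L. Now offer~L a third option, which
loses~$1/4$ in any weather. Her stakes fall to $(3^s+3^{1-s})/4$, and the value
of any forecast is multiplied by a factor between $0.86$ and~$1.01$. Thus the two
kinds of flexibility distinguished in~\cite{DL25} can pull in opposite
directions: a parallel problem raises stakes, and a hedging option lowers them.

Sect.~\ref{sec:model} introduces backgrounds and stakes. Sect.~\ref{sec:main}
states the main results and tests their assumptions.
Sect.~\ref{sec:flexibility} applies them to incentives and to flexibility, and
discusses earlier work, notably \cite{PST20} and~\cite{MS02}. We conclude in
Sect.~\ref{sec:conclusion}. The longer proofs are gathered in the Appendix.

\section{Decision-makers with background information}
\label{sec:model}

In~\S\ref{ss:acts}, we recall how DMs are compared in~\cite{DL25}, and we define
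regularity. In~\S\ref{ss:background}, we add background information.
In~\S\ref{ss:stakes}, we define stakes.

\subsection{Utility acts, beliefs and value of information}
\label{ss:acts}

The states of nature form the set $\K=\{1,\dots,d\}$, with $d\geq2$. For
$I\subset\K$, the set of beliefs supported by~$I$ is~$\Delta(I)$. We
write~$\delta_k$ for the Dirac mass at~$k$, and~$\one$ for the vector of ones.
For $x\in\R^\K$, we set $|x|=\max_k|x_k|$, and $x_I$ is the vector equal to~$x$
on~$I$ and to zero elsewhere. Products, quotients, exponentials and logarithms
of vectors are taken coordinatewise.

We use the duality between utility acts and beliefs of \cite{DLG20,DL25}. A
\emph{decision-maker} is a nonempty compact set $G\subset\R^\K$ of (utility)
acts, the coordinate~$a_k$ being the utility of act~$a$ in state~$k$. Its
\emph{value function}
\[
\sigma_G(x)=\max_{a\in G}\scal{a}{x},\qquad x\in\R_+^\K,
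\]
is convex, positively homogeneous and Lipschitz. We write $G\simeq G'$ when
$\sigma_G=\sigma_{G'}$. The \emph{union} $G\cup G'$ offers the options of either
problem. The \emph{fusion} $G\otimes G'$ is the Minkowski sum $G+G'$: one picks
an act in each problem, and utilities are added.

An \emph{information structure} is a random posterior belief~$\q$, with any law
on~$\Delta(\K)$. Its prior is~$\E[\q]$, and its value is
\[
\VoI_G(\q)=\E[\sigma_G(\q)]-\sigma_G(\E[\q]).
\]
In particular, the value of perfect information is given by the function
\begin{equation}
\label{eq:regret}
R_G(x)=\sum_k x_k\sigma_G(\delta_k)-\sigma_G(x)
=\min_{a\in G}\sum_k x_k\big(\sigma_G(\delta_k)-a_k\big).
\end{equation}
DM~$M$ \emph{values information more} than DM~$L$ when
$\VoI_M(\q)\geq\VoI_L(\q)$ for all~$\q$. To quantify the comparison, we set
\[
\rho(M,L)=\sup\big\{\lambda\geq0 \;:\;
\VoI_M(\q)\geq\lambda\VoI_L(\q)\ \text{for all }\q\big\}.
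\]

\begin{theorem}[\cite{JO84,Whi26,DL25}]
\label{th:known}
DM~$M$ values information more than DM~$L$ if and only if $\sigma_M-\sigma_L$ is
convex, if and only if $M\simeq L\otimes T$ for some
DM~$T$.\footnote{The set~$T$ of~\cite{DL25} is unbounded. Here,
$\sigma_M-\sigma_L$ is Lipschitz, so that one may take for~$T$ the closure of the
set of its gradients on the open orthant, which is compact.}
\end{theorem}

\begin{definition}
\label{de:regular}
A DM~$G$ is \emph{regular} in either of the following cases.
\begin{itemize}
\item (Finite case) The set~$G$ is finite and, for every nonempty $I\subset\K$,
no two distinct acts are both optimal throughout a nonempty relatively open
subset of~$\Delta(I)$.
\item (Smooth case) Every belief~$p$ has a unique optimal act~$a(p)$, and
$p\mapsto a(p)$ is H\"older continuous on~$\Delta(\K)$.
\end{itemize}
\end{definition}

A finite DM is \emph{without ties} if distinct acts have distinct utilities in
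each state. This holds for almost all payoffs. It implies regularity, because
two acts which are optimal on an open subset of~$\Delta(I)$ agree on~$I$. Other
regular problems are guessing the state, $G=\{\delta_1,\dots,\delta_d\}$, and
estimating a function of the state under quadratic loss.

\subsection{Background information}
\label{ss:background}

\begin{definition}
A \emph{background} $B=(b_k)_{k\in\K}$ is a family of everywhere positive
probability densities on a $\sigma$-finite measure space $(Y,m)$. The
\emph{informed DM}~$G^B$ is the closure of the set of acts
$\big(\int a_k(y)b_k(y)\,m(dy)\big)_{k\in\K}$, where $a\colon Y\to G$ ranges over
measurable decision rules.
\end{definition}

Optimizing signal by signal gives
\begin{equation}
\label{eq:informed}
\sigma_{G^B}(x)=\int_Y\sigma_G\big(x\,b(y)\big)\,m(dy).
\end{equation}
Consider a second signal, conditionally independent of the background, which on
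its own would produce the posterior~$\q$. Then $\VoI_{G^B}(\q)$ is the expected
utility with both signals, less the expected utility with the background alone.

We denote by~$B^n$ the background made of $n$~conditionally independent draws
from~$B$. The operation~\eqref{eq:informed} preserves convexity. Hence, if $M^B$
values information more than~$L^B$, this remains true when any conditionally
independent background is added to~$B$.

Log-likelihood vectors matter only up to a common constant, so they live in
$Z=\R^\K/\R\one$. We integrate over~$Z$ by choosing the representatives with
$z_j=0$ and using $\prod_{k\neq j}dz_k$. This measure does not depend on~$j$.

\begin{definition}
\label{de:diffuse}
Let $\eps>0$. A background is \emph{$\eps$-diffuse} if, in each state~$k$, the
class of $\log b$ in~$Z$ has density $e^{z_k-\phi(z)}$, where
$\phi\colon\R^\K\to\R$ is a $C^2$ function such that
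\begin{equation}
\label{eq:diffuse}
\phi(z+c\one)=\phi(z)+c,\qquad
\partial_k\phi\geq-\eps,\qquad
|\partial_k^2\phi|\leq\eps\qquad(c\in\R,\ k\in\K).
\end{equation}
\end{definition}

For such a background, Equation~\eqref{eq:informed} reads
\begin{equation}
\label{eq:informed_diffuse}
\sigma_{G^B}(x)=\int_Z\sigma_G(xe^z)\,e^{-\phi(z)}\,dz.
\end{equation}

Our leading example is a \emph{race}. Each state has a runner. The runners follow
independent Brownian motions, started at zero, with variance~$2$ per unit of
time. The runner of the true state has drift~$2$, and the others have none. The
DM sees the times~$\tau_k$ at which they first reach the level~$t>0$. By the
first passage formulas \cite[\S2.8 and \S3.5]{KS91}, this background~$B_t$ has
densities
\begin{equation}
\label{eq:race}
b_k(\tau)=e^{t-\tau_k}\prod_{l\in\K}f_t(\tau_l),\qquad
f_t(u)=\frac{t}{2\sqrt{\pi}}\,u^{-3/2}e^{-t^2/(4u)}\quad(u>0).
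\end{equation}
Passage times add up over successive stretches, so $B_n$ and $(B_1)^n$ induce the
same laws of likelihood ratios. A long race is thus a large sample from one
fixed source.

\begin{proposition}
\label{pr:race}
There is a constant~$C_d$, depending only on~$d$, such that the race~$B_t$ is
$(C_d/t)$-diffuse for all $t\geq C_d$.
\end{proposition}

The proof is in~\S\ref{app:race}.

\subsection{Stakes of a decision-maker}
\label{ss:stakes}

For $i\neq j$, the function $u\mapsto\sigma_G(u\delta_i+\delta_j)$ is convex
on~$]0,+\infty[$. Its second derivative is a nonnegative measure~$\mu_G^{ij}$.

\begin{definition}
The \emph{stakes} of~$G$ on the pair $(i,j)$ are
\begin{equation}
\label{eq:stakes}
\ell_G^{ij}(s)=\int u^{1-s}\,\mu_G^{ij}(du),\qquad s\in[0,1].
\end{equation}
The pair is \emph{conflicting} for~$G$ if no act is optimal in both states.
\end{definition}

Suppose that $G$ is finite, and project its convex hull on the coordinates~$i,j$.
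An edge of the efficient frontier which gains~$\alpha$ in state~$i$ and
loses~$\beta$ in state~$j$ gives~$\mu_G^{ij}$ an atom of mass~$\alpha$
at~$\beta/\alpha$. We recover
\begin{equation}
\label{eq:edges}
\ell_G^{ij}(s)=\sum_{\text{edges}}\alpha^s\beta^{1-s}.
\end{equation}

\begin{proposition}
\label{pr:stakes}
Let $G,M,L$ be DMs, let $B$ be a background, and let $i\neq j$.
\begin{enumerate}
\item \label{it:mellin}
The function~$\ell_G^{ij}$ is finite and continuous on~$[0,1]$. It is everywhere
positive if the pair is conflicting, and is zero otherwise. For $0<s<1$,
\begin{equation}
\label{eq:mellin}
\ell_G^{ij}(s)=\ell_G^{ji}(1-s)
=s(1-s)\int_{\R}e^{-sr}R_G(e^r\delta_i+\delta_j)\,dr.
\end{equation}
\item \label{it:product}
We have $\ell_{G^B}^{ij}(s)=\ell_G^{ij}(s)\int b_i^sb_j^{1-s}\,dm$. This identity
holds in $[0,+\infty]$ for all real~$s$, if \eqref{eq:stakes} is used for all
real~$s$.
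\item \label{it:necessary}
If $\VoI_{M^B}\geq\lambda\VoI_{L^B}$ with $\lambda\geq0$, then
$\mu_{M^B}^{ij}\geq\lambda\mu_{L^B}^{ij}$, and $\ell_M^{ij}-\lambda\ell_L^{ij}$ is
either everywhere zero or everywhere positive on~$[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $u\mapsto R_G(u\delta_i+\delta_j)$ is concave, with second
derivative~$-\mu_G^{ij}$. By~\eqref{eq:regret}, it lies between~$0$ and a multiple
of $\min\{u,1\}$. It thus vanishes at~$0$, and its slope vanishes at infinity.
Integrating twice gives the classical mixture representation (see \cite{Sch89})
\begin{equation}
\label{eq:mixture}
R_G(x_i\delta_i+x_j\delta_j)=\int\min\{x_i,ux_j\}\,\mu_G^{ij}(du).
\end{equation}
The same upper bound shows that $\int(1+u)\,\mu_G^{ij}(du)<+\infty$, whence
finiteness and continuity. The measure is zero if and only if
$R_G(\delta_i+\delta_j)=0$, that is, if and only if some act is optimal in both
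states. Equation~\eqref{eq:mellin} follows from~\eqref{eq:mixture}, from
$\int e^{-sr}\min\{e^r,u\}\,dr=u^{1-s}/(s(1-s))$, and from the change of
variable $r\mapsto-r$. This proves Item~\ref{it:mellin}.

We have $R_{G^B}(x)=\int R_G(xb)\,dm$. So, by~\eqref{eq:mixture},
\begin{equation}
\label{eq:image}
\mu_{G^B}^{ij}\ \text{is the image of}\ b_i(y)\,m(dy)\,\mu_G^{ij}(du)\
\text{by}\ (y,u)\mapsto u\,b_j(y)/b_i(y).
\end{equation}
Item~\ref{it:product} follows. In Item~\ref{it:necessary}, the function
$\sigma_{M^B}-\lambda\sigma_{L^B}$ is convex by Theorem~\ref{th:known}. Hence the
measure $\mu_{M^B}^{ij}-\lambda\mu_{L^B}^{ij}$ is nonnegative. Its integrals
against the functions~$u^{1-s}$ are all zero or all positive, and we divide them
by $\int b_i^sb_j^{1-s}\,dm\in\,]0,1]$.
\end{proof}

A regular DM has a unique optimal act in each state. We group the states which
share their optimal act into \emph{classes}, so that conflicting pairs are those
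which straddle two classes. A regular DM without conflicting pair has no use for
information.

\section{More valuable information, given a background}
\label{sec:main}

In~\S\ref{ss:characterization}, we compare DMs by their stakes.
In~\S\ref{ss:formula}, we derive this comparison from a formula for the value of
information. In~\S\ref{ss:assumptions}, we show what goes wrong when the
assumptions are changed.

\subsection{Characterization by the stakes}
\label{ss:characterization}

When $L$ has a conflicting pair, we define the \emph{ratio of stakes}
\[
\rho^*(M,L)=\min\Big\{\frac{\ell_M^{ij}(s)}{\ell_L^{ij}(s)}\;:\;
(i,j)\text{ conflicting for }L,\ s\in[0,1]\Big\}.
\]

\begin{theorem}
\label{th:main}
Let $M$ and $L$ be regular DMs, where $L$ has a conflicting pair. Suppose that
there is no pair on which $\ell_M^{ij}$ and $\ell_L^{ij}$ are the same nonzero
function. The five assertions below are equivalent.
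\begin{enumerate}
\item \label{it:some}
For some background~$B$, DM~$M^B$ values information more than DM~$L^B$.
\item \label{it:all_diffuse}
For some $\eps>0$, this is so for every $\eps$-diffuse background.
\item \label{it:races}
This is so for every long enough race.
\item \label{it:separable}
For every large enough~$t$, there is a DM~$T_t$ such that
$M^{B_t}\simeq L^{B_t}\otimes T_t$.
\item \label{it:higher}
DM~$M$ has higher stakes than DM~$L$: we have $\ell_M^{ij}(s)>\ell_L^{ij}(s)$ for
every pair conflicting for~$L$ and every $s\in[0,1]$.
\end{enumerate}
\end{theorem}

For finite problems, the excluded case imposes a linear equation on the payoffs,
namely $\ell_M^{ij}(1)=\ell_L^{ij}(1)$. The theorem therefore settles almost every
pair of finite problems. The next result has no excluded case.

\begin{theorem}
\label{th:ratio}
Let $M$ and $L$ be regular DMs, where $L$ has a conflicting pair. Then
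\[
\sup_B\rho(M^B,L^B)=\lim_{t\to+\infty}\rho(M^{B_t},L^{B_t})=\rho^*(M,L),
\]
where the supremum is over all backgrounds. Moreover, there is a constant~$C$,
depending on $M$ and~$L$, such that
$\rho(M^B,L^B)\geq(1-C\eps^{1/4})\rho^*(M,L)$ for every $\eps$-diffuse~$B$.
\end{theorem}

In Theorem~\ref{th:main}, the equivalence of Items~\ref{it:races}
and~\ref{it:separable} is that of~\cite{DL25}, and the necessity of
Item~\ref{it:higher} is elementary. The substance lies in its sufficiency.
Item~\ref{it:higher} only involves averages along the edges of the simplex,
whereas the conclusion is a convexity property in every direction and at every
belief, however close to the boundary.

\subsection{A uniform formula for the value of information}
\label{ss:formula}

Under a diffuse background, the VoI is nearly bilinear: stakes are integrated
against measures which do not depend on the DM.

\begin{theorem}
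\label{th:formula}
To each diffuse background~$B$ and each information structure~$\q$ whose prior has
full support, one can attach nonnegative measures $(\nu^{ij})_{i<j}$ on~$[0,1]$
with the following property. For every regular DM~$G$, there are constants
$\eps_G>0$ and~$C_G$, independent of $B$ and~$\q$, such that
\[
\big|\VoI_{G^B}(\q)-\Lambda_G\big|\leq C_G\,\eps^{1/4}\Lambda_G,
\qquad\text{where}\quad
\Lambda_G=\sum_{i<j}\int\ell_G^{ij}\,d\nu^{ij},
\]
whenever $B$ is $\eps$-diffuse with $\eps\leq\eps_G$.
\end{theorem}

A long race leaves little to learn, so both $\VoI_{G^B}(\q)$ and $\Lambda_G$ are
then small. What matters is that the error is relative, and uniform over priors
and signals. The proof occupies \S\ref{app:curvature}--\S\ref{app:formula}. Its
idea is that further information is useful when the background leaves the DM
hesitating. Under a diffuse background, and whatever the prior, hesitation among
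three states is much rarer than hesitation between any two of them.

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
Item~\ref{it:necessary} of Proposition~\ref{pr:stakes} gives
$\rho(M^B,L^B)\leq\rho^*(M,L)$ for all~$B$. Conversely, we have
$\Lambda_M\geq\rho^*(M,L)\Lambda_L$ in Theorem~\ref{th:formula}. For small~$\eps$,
we get
\[
\VoI_{M^B}(\q)\geq
\frac{1-C_M\eps^{1/4}}{1+C_L\eps^{1/4}}\,\rho^*(M,L)\,\VoI_{L^B}(\q)
\]
when the prior has full support. To reach the other priors, apply this inequality
to $(1-\theta)\q+\theta\one/d$ and let $\theta\downarrow0$. Enlarging~$C$ makes
the announced bound trivial when $\eps$ is not small. The limit along races
follows from Proposition~\ref{pr:race}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By continuity of the stakes, Item~\ref{it:higher} means that $\rho^*(M,L)>1$. It
implies Item~\ref{it:all_diffuse} by Theorem~\ref{th:ratio}.
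Item~\ref{it:all_diffuse} implies Item~\ref{it:races} by
Proposition~\ref{pr:race}, and Item~\ref{it:races} implies Item~\ref{it:some}.
Item~\ref{it:some} implies Item~\ref{it:higher} by Item~\ref{it:necessary} of
Proposition~\ref{pr:stakes}, since identical nonzero stakes are excluded.
Finally, Items~\ref{it:races} and~\ref{it:separable} are equivalent by
Theorem~\ref{th:known}.
\end{proof}

\subsection{Role of the assumptions}
\label{ss:assumptions}

The first two items below explain why races cannot be replaced by coin tosses or
by Gaussian samples. The first one also covers the absence of background.

\begin{proposition}
\label{pr:sharp}
\quad
\begin{enumerate}
\item Let $M$ be finite, and let $N\geq2$. For Lebesgue almost every DM~$L$ with
$N$~acts and a conflicting pair, we have $\rho(M^B,L^B)=0$ for all backgrounds
with finitely many signals.
\item Suppose that $\int b_i^sb_j^{1-s}\,dm<+\infty$ for some $i\neq j$ and $s>1$.
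There are regular DMs with $\rho^*(M,L)=2$ such that, for no~$n$, does $M^{B^n}$
value information more than~$L^{B^n}$.
\item If $L$ is not regular, Item~\ref{it:higher} of Theorem~\ref{th:main} does
not imply Item~\ref{it:some}.
\item For regular DMs with identical stakes on all pairs, Item~\ref{it:some} of
Theorem~\ref{th:main} may hold or fail.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take a pair $(i,j)$ conflicting for~$L$. Let $X_M$ and $X_L$ be the sets of
logarithms of the atoms of $\mu_M^{ij}$ and~$\mu_L^{ij}$. Atoms are ratios of payoff
differences. So, for almost every~$L$, the nonempty set~$X_L$ avoids the rational
span of~$X_M$, which is countable. Let $D$ be the finite set of values of
$\log(b_j/b_i)$. If $\rho(M^B,L^B)>0$, then $X_L+D\subset X_M+D$, by
Proposition~\ref{pr:stakes} and~\eqref{eq:image}. Fix $\xi\in X_L$. Each $y\in D$
has a successor $y'\in D$ with $\xi+y-y'\in X_M$. Summing along a cycle of
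successors puts~$\xi$ in the rational span of~$X_M$, a contradiction.

2. Let $L=\{0,a\}$ and $M=\{0,a'\}$, where $a_i=1$, $a'_i=2$, and $a_k=-1$,
$a'_k=-A$ for $k\neq i$. Choose $A\geq2$ such that $2^sA^{1-s}<1$. Then
$\rho^*(M,L)=2$ by~\eqref{eq:edges}, but $\ell_M^{ij}(s)<\ell_L^{ij}(s)$. By
Item~\ref{it:product} of Proposition~\ref{pr:stakes}, the inequality
$\mu^{ij}_{M^{B^n}}\geq\mu^{ij}_{L^{B^n}}$ fails for all~$n$.

3. Let $d=3$, $M=\{\delta_1,\delta_2,\delta_3\}$ and $L=\{\delta_1/2,\delta_2/2\}$.
The only pair conflicting for~$L$ is $(1,2)$, with stakes~$1$ and~$1/2$. For
$x\in\Delta(\{1,2\})$, dominated convergence in~\eqref{eq:informed} shows that the
derivative of $\sigma_{M^B}-\sigma_{L^B}$ at~$\delta_3$ in the direction~$x$ is
$-\sigma_{L^B}(x)$. This is not convex in~$x$, since $\mu_{L^B}^{12}\neq0$. Hence
$\sigma_{M^B}-\sigma_{L^B}$ is not convex.

4. Item~\ref{it:some} holds if $M=L$. Now let $d=3$,
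$L=\{\delta_1,\delta_2,\delta_3\}$ and $M=L\cup\{\frac25\one\}$. These DMs are
regular. The function $\sigma_M-\sigma_L$ is nonnegative, positive on an open set,
and zero on the edges of the simplex, so that the stakes agree. For any~$B$, the
function $\sigma_{M^B}-\sigma_{L^B}$ is nonnegative, is not identically zero (by
Fubini's theorem), and vanishes at the vertices. It is not convex.
\end{proof}

\section{Incentives, flexibility and more valuable information}
\label{sec:flexibility}

In~\S\ref{ss:incentives}, we change the utilities of a DM. In~\S\ref{ss:union},
we change the options. In~\S\ref{ss:literature}, we compare our results with
earlier ones.

\subsection{Perfect information and steeper incentives}
\label{ss:incentives}

Without background, a DM who gains more from perfect information at every prior
may gain less from a partial signal, as the growers show. With a diffuse
background, it is enough to compare the values of perfect information.

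\begin{proposition}
\label{pr:perfect}
Let $M$ and $L$ be regular DMs, and let $\lambda>0$. Suppose that
$R_M\geq\lambda R_L$ at all beliefs supported by two states. Then, for some
constant~$C$ and all large enough~$t$,
\[
\VoI_{M^{B_t}}(\q)\geq\lambda(1-Ct^{-1/4})\,\VoI_{L^{B_t}}(\q)
\qquad\text{for all }\q.
\]
\end{proposition}

\begin{proof}
If $L$ has no conflicting pair, the right-hand side is zero. Otherwise,
$\rho^*(M,L)\geq\lambda$ by~\eqref{eq:mellin} and continuity. We apply
Theorem~\ref{th:ratio} and Proposition~\ref{pr:race}.
\end{proof}

\begin{proposition}
\label{pr:incentives}
Let $L$ be a finite DM without ties, and let $\lambda>1$. For each state~$k$, let
$\varphi_k\colon\R\to\R$ satisfy $\varphi_k(u)-\varphi_k(u')\geq\lambda(u-u')$
whenever $u\geq u'$. Set $M=\{(\varphi_k(a_k))_{k\in\K}:a\in L\}$. Then $M^{B_t}$
values information more than~$L^{B_t}$ for all large enough~$t$.
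\end{proposition}

\begin{proof}
DM~$M$ is without ties, and $R_M\geq\lambda R_L$ by~\eqref{eq:regret}. We apply
Proposition~\ref{pr:perfect}.
\end{proof}

The transformation may be nonlinear and may depend on the state. For the informed
DM, it is nevertheless equivalent to the addition of a parallel problem.

\subsection{Flexibility by union}
\label{ss:union}

Fusion always raises stakes, since
$\ell_{L\otimes T}^{ij}=\ell_L^{ij}+\ell_T^{ij}$. Union often lowers them. We say
that an act~$a$ is a \emph{hedge} for~$L$ if $a_k\leq\sigma_L(\delta_k)$ for
all~$k$, so that a DM who knew the state would have no use for it.

\begin{proposition}
\label{pr:hedge}
Let $M$ be the union of~$L$ with a set of hedges, both $L$ and $M$ being regular.
Then, for some constant~$C$ and all large enough~$t$,
\[
\VoI_{M^{B_t}}(\q)\leq(1+Ct^{-1/4})\,\VoI_{L^{B_t}}(\q)
\qquad\text{for all }\q.
\]
\end{proposition}

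\begin{proof}
We have $R_L\geq R_M$ by~\eqref{eq:regret}. We apply
Proposition~\ref{pr:perfect}, with $\lambda=1$ and the two DMs exchanged.
\end{proof}

For a single new option, the comparison of stakes can be made explicit.

\begin{proposition}
\label{pr:one_option}
Let $L$ be finite with a conflicting pair, and let $M=L\cup\{\hat a\}$ be without
ties, where $\hat a\notin L$. Denote by~$a^k$ the best act of~$L$ in state~$k$, and
set $P=\{k:\hat a_k>a^k_k\}$. Then $\rho^*(M,L)\geq1$ if and only if both
conditions below hold.
\begin{enumerate}
\item For each $i\in P$ and each~$j$ in conflict with~$i$ for~$L$, we have
$\hat a_j<a^i_j$.
\item At each belief~$p$ supported by two states outside~$P$, we have
$\scal{\hat a}{p}\leq\sigma_L(p)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $i,j\notin P$. Then $R_M\leq R_L$ on $\Delta(\{i,j\})$. By~\eqref{eq:mellin},
we have $\ell_M^{ij}\geq\ell_L^{ij}$ if and only if these two functions coincide
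there, which is the second condition.

Now let $i\in P$, and let $j$ be in conflict with~$i$. If $\hat a_j>a^i_j$, then
\eqref{eq:edges} gives
\[
\ell_M^{ij}(0)=\max\{a^j_j-\hat a_j,0\}<a^j_j-a^i_j=\ell_L^{ij}(0).
\]
If $\hat a_j<a^i_j$, the frontier of~$M$ follows that of~$L$ from~$a^j$ to some
vertex, and then goes straight to~$\hat a$. This last edge has a gain~$\alpha$ and
a loss~$\beta$ which exceed the total gain $\sum\alpha_n$ and the total loss
$\sum\beta_n$ of the edges it replaces. H\"older's inequality gives
$\alpha^s\beta^{1-s}>\sum\alpha_n^s\beta_n^{1-s}$, so that
$\ell_M^{ij}>\ell_L^{ij}$ on~$[0,1]$.
\end{proof}

With two states, the strict inequality just obtained lets us apply
Theorem~\ref{th:main}. If the new option is useful at some belief, it makes
information more valuable under long races exactly when it is \emph{bolder} than
the best act of some state: better in that state, and worse in the other.

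\subsection{Relation with the literature}
\label{ss:literature}

\subsubsection{\cite{DL25} and \cite{Whi26}}

These papers treat the case of no background, and Theorem~\ref{th:known} is taken
from them and from~\cite{JO84}. The notions of union and fusion come
from~\cite{DL25}. By \cite[Theorem~4.1]{Whi26}, a single useful new action makes
information more valuable if and only if it is refining, that is, it takes
beliefs away from only one old action. Further conditions on unions are given
in~\cite{DL25}. These criteria depend on the exact position of the beliefs at
which the DM is indifferent. A diffuse background averages these positions out.
For instance, the bolder option of Proposition~\ref{pr:one_option} may displace
many old actions.

\subsubsection{\cite{PST20}, \cite{MPST21} and \cite{MPST24}}

Our question is modeled on that of Pomatto, Strack and Tamuz~\cite{PST20}, who
show that independent noise can turn a higher mean into first-order stochastic
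dominance. They also observe that thick tails are needed, by the argument that we
adapt in Item~2 of Proposition~\ref{pr:sharp}. That convolution can turn a
positive Laplace transform into a positive function is an old idea. It goes back,
for polynomials, to Poincar\'e~\cite{Poi83}, and it is used for stochastic orders
in~\cite{MPST24}. With two states, our proof is a variant of this argument. With
more states, a matrix-valued measure has to be made positive semidefinite, and the
reduction to pairs in~\S\ref{app:pairs} is the new step.

Mu, Pomatto, Strack and Tamuz~\cite{MPST21} compare large samples of two
experiments across all decision problems. We compare two decision problems across
all experiments. With more than two states, the criterion for experiments
involves divergences among several states at once~\cite{FFHT24}. For regular DMs,
pairs suffice.

\subsubsection{\cite{MS02}}

Moscarini and Smith~\cite{MS02} fix a prior and a finite problem. They show that
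the loss left by a large sample is governed by the pair of states which is hardest
to tell apart. The following variant of their expansion, proved
in~\S\ref{app:samples}, shows that stakes are not tied to races.

\begin{proposition}
\label{pr:samples}
Let $B$ be a background such that no $\log(b_i/b_j)$, $i\neq j$, lies almost
everywhere in an arithmetic progression. Let $s_{ij}\in\,]0,1[$ minimize
$\int b_i^sb_j^{1-s}\,dm$. Let $\q$ have a prior~$p$ with full support, and suppose
that $\q_i/p_i\neq\q_j/p_j$ with positive probability, for all $i\neq j$. Then
there are numbers $\omega_n^{ij}>0$ such that, for every regular DM~$G$,
\[
\VoI_{G^{B^n}}(\q)=(1+o(1))\sum_{i<j}\omega_n^{ij}\,\ell_G^{ij}(s_{ij})
\qquad(n\to+\infty).
\]
\end{proposition}

So, with any such source, higher stakes raise the value of each such signal in
large samples. Here the sample size depends on the signal and on the prior, and
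separability does not follow (see Proposition~\ref{pr:sharp}). It requires the
uniformity of Theorem~\ref{th:formula}.

\section{Conclusion}
\label{sec:conclusion}

Separable utility is necessary for one DM to value all information more than
another, and it is exceptional among uninformed finite DMs. For regular DMs with a
sufficiently diffuse background, it follows from strict inequalities between
stakes, taken two states at a time. Apart from the case of identical stakes, no
background can rank more pairs of regular DMs.

Two cases remain open. When the stakes coincide on some pair, we know the limiting
ratio of the values of information, but not when exact dominance holds. For DMs
which are not regular, Proposition~\ref{pr:sharp} shows that further invariants
are needed.

\appendix

\section{Technical Propositions and proofs}

The letter~$C$ stands for a finite constant which may change from line to line.
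In~\S\ref{app:race}, it depends only on~$d$. In
\S\ref{app:curvature}--\S\ref{app:formula}, it depends only on~$G$ and on the
density~$\chi$ fixed below.

\subsection{Proof of Proposition~\ref{pr:race}}
\label{app:race}

Extended by zero, $f_t$ is a smooth function on~$\R$ with bounded derivatives.
By~\eqref{eq:race}, the class of $\log b(\tau)$ in~$Z$ is that of~$-\tau$. In
state~$k$, it has density $e^{z_k-\phi(z)}$, where
\[
e^{-\phi(z)}=\int_{\R}e^{t-c}\prod_l f_t(c-z_l)\,dc.
\]
The function~$\phi$ is smooth and satisfies the first condition
in~\eqref{eq:diffuse}. Fix~$z$, and let $\pi(c)$ be the probability density
proportional to this integrand. Expectations below are taken under~$\pi$. They are
finite, because $\pi$ vanishes faster than any power at the left end of its
support, and decays exponentially at~$+\infty$.

Set $\beta_k(c)=(\log f_t)'(c-z_k)$ and $\zeta_k(c)=t/(2(c-z_k))$. We compute
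\begin{equation}
\label{eq:beta}
\beta_k=\zeta_k^2-\frac{3\zeta_k}{t}\geq-\frac{9}{4t^2},\qquad
\beta_k'=-\frac{4\zeta_k^3}{t}+\frac{6\zeta_k^2}{t^2}.
\end{equation}
Differentiation under the integral sign gives
\begin{equation}
\label{eq:derivatives}
\partial_k\phi=\E[\beta_k]\geq-\frac{9}{4t^2},\qquad
\partial_k^2\phi=-\E[\beta_k']-\Var(\beta_k).
\end{equation}
It remains to bound the last two terms, uniformly in~$z$.

Let $S=\pi'/\pi=\sum_l\beta_l-1$. From $\int\pi'=\int\pi''=0$, we get $\E[S]=0$ and
$\E[S^2]=-\sum_l\E[\beta_l']$. For $t\geq1$, Equation~\eqref{eq:beta} yields
$\zeta_k^2\leq2\beta_k+9$ and $\beta_k\leq S+1+9d/4$. Hence
$|\beta_k'|\leq C(1+S^2)/t$, and then $\E[S^2]\leq C(1+\E[S^2])/t$. For large~$t$,
we deduce that
\[
\E[S^2]\leq C/t\qquad\text{and}\qquad\E|\beta_k'|\leq C/t.
\]
The positive parts~$\beta_l^+$ are all nonincreasing functions of~$c$. Their
covariances are therefore nonnegative, so that
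$\Var(\beta_k^+)\leq\Var(\sum_l\beta_l^+)$. As
$|\beta_l^+-\beta_l|\leq9/(4t^2)$, we obtain
\[
\Var(\beta_k)^{1/2}\leq\E[S^2]^{1/2}+C/t^2\leq Ct^{-1/2}.
\]
With~\eqref{eq:derivatives}, this gives $|\partial_k^2\phi|\leq C/t$. \qed

\subsection{Curvature of a regular decision-maker}
\label{app:curvature}

Let $G$ be regular, with at least two classes. Set $\eta=1/(d-1)$ in the finite
case. In the smooth case, let $\eta\in\,]0,1]$ be a H\"older exponent of the
optimal act, which we extend by $a(cx)=a(x)$ for $c>0$.

We first smooth the value function. Fix a smooth probability density~$\chi$
on~$\R$, supported by~$[-1,1]$. For $0<\kappa\leq1$, let $U=(U_k)_{k\in\K}$ have
independent coordinates with density $\chi_\kappa(u)=\chi(u/\kappa)/\kappa$, and
set
\[
g(x)=\E\big[\sigma_G(xe^U)\big],\qquad
H_{kl}(x)=x_kx_l\,\partial_k\partial_lg(x).
\]
The function~$g$ is convex and positively homogeneous. It is smooth on the open
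orthant, since $z\mapsto g(e^z)$ is a convolution. There, the matrix~$H(x)$ is
positive semidefinite, is homogeneous of degree one in~$x$, and satisfies
$H(x)\one=0$.

We have $H_{kk}(e^z)=(\partial_{z_k}^2-\partial_{z_k})g(e^z)$. Writing $U^{k,u}$
for the vector~$U$ with~$U_k$ replaced by~$u$, we get
\begin{equation}
\label{eq:kernel}
H_{kk}(x)=\E\int_{\R}\sigma_G\big(x\exp U^{k,u}\big)\,
(\chi_\kappa''+\chi_\kappa')(u)\,du.
\end{equation}
This formula extends~$H_{kk}$ to~$\R_+^\K$. The kernel
$\chi_\kappa''+\chi_\kappa'$ has $L^1$ norm at most~$C\kappa^{-2}$, and its
integrals against~$1$ and against~$e^u$ are zero.

\begin{proposition}
\label{pr:curvature}
For every state~$k$, every class~$J$ and all nonzero $x,x'\in\R_+^\K$,
\begin{align}
|H_{kk}(x)-H_{kk}(x')|&\leq C\kappa^{-2}|x-x'|,
\label{eq:lipschitz}\\
0\leq H_{kk}(x)&\leq C\kappa^{-2}\,|x|\,
\Big(\frac{\min\{x_k,|x_{\K\setminus J}|\}}{|x|}\Big)^{1+\eta}.
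\label{eq:decay}
\end{align}
\end{proposition}

\begin{proof}
Inequality~\eqref{eq:lipschitz} follows from~\eqref{eq:kernel}, as $\sigma_G$ is
Lipschitz. For~\eqref{eq:decay}, we may suppose that $x$ is in the open orthant
and that $|x|=1$. Then $H_{kk}(x)\leq C\kappa^{-2}$. We write $y=x\exp U^{k,u}$
with $|u|\leq\kappa$, so that $y_l/x_l\in[1/e,e]$ for all~$l$.
In~\eqref{eq:kernel}, we may subtract $\scal{a}{y}$ from~$\sigma_G(y)$, for any
act~$a$ which does not depend on~$u$.

In the smooth case, we note that, if $I$ contains a state~$l$ with $x_l=1$,
\begin{equation}
\label{eq:smooth}
0\leq\sigma_G(y)-\scal{a(y_I)}{y}
\leq\scal{a(y)-a(y_I)}{y_{\K\setminus I}}
\leq C|x_{\K\setminus I}|^{1+\eta}.
\end{equation}

\noindent$\bullet$ We show that
$H_{kk}(x)\leq C\kappa^{-2}|x_{\K\setminus J}|^{1+\eta}$. We may suppose that
$|x_{\K\setminus J}|$ is below a small constant. Let $a^J$ be the optimal act of
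the class~$J$. In the finite case, $a^J$ strictly beats every other act in each
state of~$J$. Hence $\sigma_G(y)=\scal{a^J}{y}$, and $H_{kk}(x)=0$. In the smooth
case, $a(y_J)=a^J$, and we use~\eqref{eq:smooth} with $I=J$.

\smallskip
\noindent$\bullet$ We show that $H_{kk}(x)\leq C\kappa^{-2}x_k^{1+\eta}$. We may
suppose that $x_k<1$. In the smooth case, we use~\eqref{eq:smooth} with
$I=\K\setminus\{k\}$, since $a(y_I)$ does not depend on~$u$.

In the finite case, sort the coordinates of~$x$. At most $d-1$ successive ratios
lead from~$1$ down to~$x_k$, so one of them is at most~$x_k^\eta$. Thus, there is a
nonempty set~$I$ such that
\[
k\notin I\qquad\text{and}\qquad
|x_{\K\setminus I}|\leq x_k^\eta\min_{l\in I}x_l.
\]
Let $C_0=e\,d\max_{a,a'\in G}|a-a'|$. Consider the event~$\mathcal{E}$ that
\[
|\scal{a-a'}{y_I}|\leq C_0|x_{\K\setminus I}|
\qquad\text{for some }a,a'\in G\text{ with }a_I\neq a'_I.
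\]
It depends only on~$U_I$. For given $a,a'$, pick $l\in I$ with $a_l\neq a'_l$, and
condition on the other coordinates of~$U$. The inequality confines~$U_l$ to an
interval of length at most~$Cx_k^\eta$. Hence $\mathcal{E}$ has probability at most
$Cx_k^\eta/\kappa$.

Outside~$\mathcal{E}$, let $a$ be optimal at~$y_I$. It beats each~$a'$ with
$a'_I\neq a_I$ by more than $C_0|x_{\K\setminus I}|$, so it is optimal on a
relatively open subset of~$\Delta(I)$. By regularity, no other act agrees with~$a$
on~$I$. By the choice of~$C_0$, the act~$a$ is then optimal at~$y$ for all~$u$, and
the inner integral in~\eqref{eq:kernel} is zero.

On~$\mathcal{E}$, we use that $\sigma_G(y)$ varies by at most $C\kappa x_k$
with~$u$. The inner integral is then at most $Cx_k/\kappa$ in absolute value.
Multiplying by the probability of~$\mathcal{E}$ gives the bound.
\end{proof}

\subsection{Reduction to pairs of states}
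\label{app:pairs}

Let $\phi$ satisfy~\eqref{eq:diffuse}. Set $w=e^{-\phi}$, and suppose that
$\int_Ze^{z_k}w(z)\,dz<+\infty$ for all~$k$. We do not require these integrals to
equal one. For $I\subset\K$ with at least two elements, the states of~$I$ share the
lead on the set
\[
W_I=\{v\in\R^\K:\ v_k=0\text{ for }k\in I,\ v_k<0\text{ for }k\notin I\}.
\]
We equip~$W_I$ with the Lebesgue measure of its free coordinates (a unit mass if
$I=\K$), and we set $c_I=\int_{W_I}w$. Let $s_i(v)$ be the point of~$[0,1]$ closest
to~$\partial_i\phi(v)$. For $h\in\R^\K$, we define
\begin{align}
A(h)&=\int_Z\scal{h}{H(e^z)h}\,w(z)\,dz,\nonumber\\
Q(h)&=\sum_{i<j}(h_i-h_j)^2\int_{W_{ij}}\ell_G^{ij}\big(s_i(v)\big)\,w(v)\,dv.
\label{eq:Q}
\end{align}

\begin{proposition}
\label{pr:pairs}
If $d\eps\leq\eta/2$ and $\kappa=\eps^{1/4}$, then
$|A(h)-Q(h)|\leq C\eps^{1/4}Q(h)$ for all~$h$.
\end{proposition}

\begin{proof}
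\emph{Step 1: the weight.} By~\eqref{eq:diffuse}, we have
$\sum_k\partial_k\phi=1$, hence $\sum_k(\partial_k\phi)^+\leq1+d\eps$. It follows
that, for $u\in\R_+^\K$ and $r\geq0$,
\begin{equation}
\label{eq:shift}
w(z-u)\leq e^{(1+\eta/2)|u|}w(z),\qquad
w(z-r\delta_k)\geq e^{-\eps r}w(z).
\end{equation}
Integrating the second inequality over $r>0$ gives, for distinct $i,j,k$,
\begin{equation}
\label{eq:rare}
c_{ij}\leq\eps\int_Ze^{z_j}w(z)\,dz<+\infty,\qquad c_{ijk}\leq\eps\,c_{ij}.
\end{equation}
The same inequality shows that the part of~$W_{ij}$ where $v_k<-r$ has weight at
least $e^{-\eps r}c_{ij}$. So, with $\gamma(v)=\min_{k\neq i,j}|v_k|$ (equal
to~$+\infty$ if $d=2$),
\begin{equation}
\label{eq:gap}
\int_{W_{ij}\cap\{\gamma\leq r\}}w\leq d\,\eps\,r\,c_{ij}.
\end{equation}
Let $\Gamma$ be the set of conflicting pairs $i<j$, and set
\[
N(h)=\sum_{(i,j)\in\Gamma}c_{ij}(h_i-h_j)^2.
\]
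By Item~\ref{it:mellin} of Proposition~\ref{pr:stakes}, we have
$N/C\leq Q\leq CN$.

\smallskip
\emph{Step 2: triples are negligible.} Let $\mathcal{I}$ be the family of the sets
of three states which are not contained in a class. For $I\in\mathcal{I}$, write
$\osc_I(z)=\max_Iz-\min_Iz$, and set
\[
F_I(z)=
\begin{cases}
\exp\big(\max_Iz-(1+\eta)\,\osc_I(z)\big)&\text{if }\max_Iz=\max_\K z,\\
0&\text{otherwise.}
\end{cases}
\]
The product $F_Iw$ is a function on~$Z$. Where $j\in I$ is in the lead, choose the
representative with $z_j=0$. Then $z=v-u$, where $v\in W_I$ and where $u\geq0$ is
supported by $I\setminus\{j\}$, and $F_I(z)=e^{-(1+\eta)|u|}$. By~\eqref{eq:shift},
\[
\int_ZF_Iw\leq3c_I\int_{\R_+^2}e^{-\eta|u|/2}\,du\leq Cc_I.
\]
We can write $I=\{i,j,k\}$ with $i$ in conflict with both $j$ and~$k$. Then
$\osc_I(h)^2\leq2(h_i-h_j)^2+2(h_i-h_k)^2$, and \eqref{eq:rare} yields
\begin{equation}
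\label{eq:triples}
\osc_I(h)^2\int_ZF_Iw\leq C\eps N(h).
\end{equation}

\smallskip
\emph{Step 3: only the two leading states matter.} Let $Z_{ij}$ be the part of~$Z$
where $z_i$ and $z_j$ both exceed all the other coordinates. Fix~$z$ with distinct
coordinates, and evaluate~$H$ at~$e^z$. The seminorm
$\|h\|_z=\scal{h}{Hh}^{1/2}$ vanishes at~$\one$. For any~$j$, it therefore takes
the same value at~$h$ and at $\sum_{k\neq j}(h_k-h_j)\delta_k$. We claim that
\begin{equation}
\label{eq:pointwise}
\Big|\,\|h\|_z-\sum_{(i,j)\in\Gamma}1_{Z_{ij}}(z)\,H_{ii}^{1/2}\,|h_i-h_j|\,\Big|
\leq\frac{C}{\kappa}\sum_{I\in\mathcal{I}}F_I(z)^{1/2}\,\osc_I(h).
\end{equation}

Suppose first that $z\in Z_{ij}$ with $(i,j)\in\Gamma$. The left-hand side is at
most $\sum_{k\neq i,j}H_{kk}^{1/2}|h_k-h_j|$. By~\eqref{eq:decay}, we have
$H_{kk}\leq C\kappa^{-2}F_I(z)$ with $I=\{i,j,k\}\in\mathcal{I}$.

Otherwise, the leader~$j$ and the second state~$l$ are in the same class~$J$. The
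left-hand side is at most $\sum_{k\neq j}H_{kk}^{1/2}|h_k-h_j|$. Let $i$ be the
leader among the states outside~$J$. By~\eqref{eq:decay}, we again have
$H_{kk}\leq C\kappa^{-2}F_I(z)$, now with $I=\{i,j,k\}$ if $k\neq i$, and with
$I=\{i,j,l\}$ if $k=i$. These sets belong to~$\mathcal{I}$ and contain $j$ and~$k$.
The claim is proved.

Set $P_{ij}=\int_{Z_{ij}}H_{ii}(e^z)w(z)\,dz$ and
$P(h)=\sum_{(i,j)\in\Gamma}P_{ij}(h_i-h_j)^2$. Step~4 will show that these numbers
are finite. The sets~$Z_{ij}$ are disjoint. So the triangle inequality in~$L^2$,
with~\eqref{eq:triples} and~\eqref{eq:pointwise}, gives
\begin{equation}
\label{eq:AP}
\big|A(h)^{1/2}-P(h)^{1/2}\big|\leq C\kappa^{-1}\eps^{1/2}N(h)^{1/2}.
\end{equation}

\smallskip
\emph{Step 4: the contribution of a pair.} Let $(i,j)\in\Gamma$. Choosing the
representatives with $z_j=0$, we have
\[
P_{ij}=\int_{W_{ij}}\int_{r>-\gamma(v)}
H_{ii}(e^{v+r\delta_i})\,w(v+r\delta_i)\,dr\,dv.
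\]
Set $\psi(r)=H_{ii}(e^r\delta_i+\delta_j)$ and $r^-=\max\{-r,0\}$. We
apply~\eqref{eq:decay}, taking for~$J$ the class of the leader. It shows that
$H_{ii}(e^{v+r\delta_i})$, for $r>-\gamma(v)$, and $\psi(r)$, for all~$r$, are at
most $C\kappa^{-2}e^{-r^--\eta|r|}$. By~\eqref{eq:shift},
\begin{equation}
\label{eq:envelope}
w(v+r\delta_i)\leq e^{r^-+\eta|r|/2}w(v).
\end{equation}
We now make two replacements.

First, we replace the inner integral by $\int_\R\psi(r)w(v+r\delta_i)\,dr$. For
$|r|\leq\gamma/4$, the integrands differ by at most
$C\kappa^{-2}e^{-\gamma+2|r|}w(v)$, by~\eqref{eq:lipschitz}
and~\eqref{eq:envelope}. For $|r|>\gamma/4$, each of them is at most
$C\kappa^{-2}e^{-\eta|r|/2}w(v)$. The error is thus at most
$C\kappa^{-2}e^{-\eta\gamma(v)/8}w(v)$. By~\eqref{eq:gap}, its integral
over~$W_{ij}$ is at most $C\kappa^{-2}\eps c_{ij}$.

Second, we replace $w(v+r\delta_i)$ by $e^{-sr}w(v)$, where $s=s_i(v)$. As
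$|s-\partial_i\phi(v)|\leq d\eps$, Taylor's formula shows that the logarithms of
these two numbers differ by at most $d\eps|r|+\eps r^2/2$. Both numbers are below
the right-hand side of~\eqref{eq:envelope}. Hence they differ by at most
$C\eps(|r|+r^2)e^{r^-+\eta|r|/2}w(v)$. After integration against~$\psi$ and
over~$W_{ij}$, the error is again at most $C\kappa^{-2}\eps c_{ij}$.

Finally, $\psi(\log u)/u^2$ is the second derivative of
$u\mapsto g(u\delta_i+\delta_j)$. The scaling~\eqref{eq:image}, with~$e^U$ in
place of~$b$, gives
\[
\int_\R\psi(r)e^{-sr}\,dr=\ell_G^{ij}(s)\,\E\big[e^{sU_i+(1-s)U_j}\big],
\]
where the last factor lies in $[e^{-\kappa},e^\kappa]$. Summing over pairs, we
obtain
\begin{equation}
\label{eq:PQ}
|P(h)-Q(h)|\leq C(\kappa+\kappa^{-2}\eps)N(h).
\end{equation}

With $\kappa=\eps^{1/4}$, Equation~\eqref{eq:PQ} gives $|P-Q|\leq C\eps^{1/4}N$ and
$P\leq CN$. Equation~\eqref{eq:AP} then gives $|A-P|\leq C\eps^{1/4}N$. We conclude
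with $N\leq CQ$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:formula}}
\label{app:formula}

Let $\phi$ be associated with~$B$ by Definition~\ref{de:diffuse}. For~$x$ in the
open orthant, the translate $\phi(\cdot-\log x)$ satisfies the assumptions
of~\S\ref{app:pairs}, with the same~$\eps$. This is what makes our estimate uniform
over beliefs. We mark with a superscript~$x$ the objects built from this translate.

\smallskip
\noindent$\bullet$ We define the measures. Let $p=\E[\q]$. For $0\leq\theta<1$, set
$x(\theta)=p+\theta(\q-p)$, which is in the open orthant, and
$h(\theta)=(\q-p)/x(\theta)$. For measurable $\varphi\geq0$ on~$[0,1]$, we set
\[
\int\varphi\,d\nu^{ij}
=\E\int_0^1(1-\theta)\big(h_i(\theta)-h_j(\theta)\big)^2
\int_{W_{ij}}\varphi\big(s_i^{x(\theta)}(v)\big)\,w^{x(\theta)}(v)\,dv\,d\theta.
\]
These measures depend only on $B$ and~$\q$. By~\eqref{eq:Q},
\begin{equation}
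\label{eq:Lambda}
\Lambda_G=\E\int_0^1(1-\theta)\,Q^{x(\theta)}\big(h(\theta)\big)\,d\theta.
\end{equation}
If $G$ has a single class, both $\VoI_{G^B}(\q)$ and $\Lambda_G$ are zero.
Otherwise, we take $\eps_G=\eta/(2d)$ and $\kappa=\eps^{1/4}$.

\smallskip
\noindent$\bullet$ We treat the smoothed problem. The function
$\Phi(x)=\int_Zg(xe^z)e^{-\phi(z)}\,dz$ is convex and continuous on~$\R_+^\K$. For
fixed~$\kappa$, the first two derivatives of $z\mapsto g(e^z)$ are bounded by a
multiple of~$|e^z|$. We may therefore differentiate twice under the integral sign,
which gives
\[
\scal{u}{\nabla^2\Phi(x)u}=A^x(u/x)
\]
on the open orthant. We apply Taylor's formula on the segment from~$p$ to~$\q$. By
monotone convergence, it remains valid when $\q$ is on the boundary. The linear
term has mean zero, so that
\[
\E[\Phi(\q)]-\Phi(p)=\E\int_0^1(1-\theta)\,A^{x(\theta)}\big(h(\theta)\big)\,d\theta.
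\]
By Proposition~\ref{pr:pairs} and~\eqref{eq:Lambda}, this finite number lies
between $(1-C\eps^{1/4})\Lambda_G$ and $(1+C\eps^{1/4})\Lambda_G$. We
decrease~$\eps_G$ so that $C\eps_G^{1/4}<1$, and $\Lambda_G$ is then finite.

\smallskip
\noindent$\bullet$ We remove the smoothing. A translation in~$Z$ gives
\[
\Phi(x)=\int_Z\sigma_G(xe^z)\,\bar w(z)\,dz,\qquad
\bar w(z)=\E\big[e^{-\phi(z-U)}\big].
\]
As $\sum_k|\partial_k\phi|\leq1+2d\eps\leq2$, the ratio $\bar w/e^{-\phi}$ lies in
$[e^{-2\kappa},e^{2\kappa}]$. By Jensen's inequality, the function
$z\mapsto\E[\sigma_G(\q e^z)]-\sigma_G(pe^z)$ is nonnegative. Its integral
against~$\bar w$ is $\E[\Phi(\q)]-\Phi(p)$. By~\eqref{eq:informed_diffuse}, its
integral against~$e^{-\phi}$ is $\VoI_{G^B}(\q)$. These two numbers are thus within
a factor~$e^{2\kappa}$ of each other. As $\kappa=\eps^{1/4}$, the theorem follows.
\qed

\subsection{Proof of Proposition~\ref{pr:samples}}
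\label{app:samples}

For a positively homogeneous function~$F$, let $F^n$ be its
transform~\eqref{eq:informed} by~$B^n$, and set $D_n(F)=F^n(p)-\E[F^n(\q)]$. Then
$\VoI_{G^{B^n}}(\q)=D_n(R_G)$. By inclusion and exclusion,
\[
R_G=\sum_{|J|\geq2}R_J,\qquad
R_J(x)=\sum_{I\subset J}(-1)^{|J\setminus I|}R_G(x_I).
\]
The term~$R_J$ is zero when $J$ is contained in a class. In general,
$|R_J(x)|\leq C\min_{k\in J}x_k$, as is seen by pairing $I$ with $I\cup\{k\}$ and
using that $R_G$ is Lipschitz.

\smallskip
\noindent$\bullet$ Let $J=\{i,j\}$ be conflicting. Set $s=s_{ij}$,
$\theta_{ij}=\int b_i^sb_j^{1-s}\,dm$ and
$\varphi(r)=e^{-sr}R_G(e^r\delta_i+\delta_j)$. Under the density
$b_i^sb_j^{1-s}/\theta_{ij}$, the variable $\log(b_i/b_j)$ is centered and
nonlattice, with finite variance~$\varsigma^2>0$. Let $X_n$ be a sum of
$n$~independent copies. For $x_i,x_j>0$, we have
\[
R_J^n(x)=\theta_{ij}^n\,x_i^sx_j^{1-s}\,
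\E\big[\varphi\big(\log(x_i/x_j)+X_n\big)\big],
\]
and $R_J^n(x)=0$ otherwise. The local limit theorem of Stone~\cite{Sto65} states
that, for each $u>0$ and uniformly in~$r$,
\[
\varsigma\sqrt{2\pi n}\;\mathbb{P}(r\leq X_n<r+u)
=u\,e^{-r^2/(2n\varsigma^2)}+o(1).
\]
The function~$\varphi$ is continuous and decays exponentially at both ends. Hence
$\varsigma\sqrt{2\pi n}\,\E[\varphi(r+X_n)]$ is bounded in $(n,r)$, and tends
to~$\int\varphi$ for each~$r$. By~\eqref{eq:mellin} and dominated convergence,
\[
D_n(R_J)\sim\omega_n^{ij}\,\ell_G^{ij}(s),\qquad
\omega_n^{ij}=
\frac{\theta_{ij}^n\big(p_i^sp_j^{1-s}-\E[\q_i^s\q_j^{1-s}]\big)}
{s(1-s)\,\varsigma\sqrt{2\pi n}}.
\]
We define~$\omega_n^{ij}$ by this formula for all pairs. It is positive, by the
equality case of H\"older's inequality.

\smallskip
\noindent$\bullet$ Let $J$ have at least three states and not be contained in a
class. Pick distinct $i,j,k\in J$ with $i$ in conflict with both $j$ and~$k$, and
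set $s=s_{ij}$, $s'=s_{ik}$. Bounding a minimum by a geometric mean gives
$|D_n(R_J)|\leq C\theta^n$, where
\[
\theta=\int\big(b_i^sb_j^{1-s}\,b_i^{s'}b_k^{1-s'}\big)^{1/2}dm
\leq(\theta_{ij}\theta_{ik})^{1/2}\leq\max\{\theta_{ij},\theta_{ik}\}.
\]
Equality throughout would give $b_i^sb_j^{1-s}=b_i^{s'}b_k^{1-s'}$ almost
everywhere, that is, $b_k=b_i(b_j/b_i)^c$ for some $c>0$. As $b_j/b_i$ is not
constant and $b_k$ integrates to one, Jensen's inequality would force $c=1$. Then
$b_k=b_j$, which is excluded. So $D_n(R_J)$ is exponentially smaller than the
contribution of one of the two conflicting pairs, and the result follows. \qed

\end{document}
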